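\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eigv}{\operatorname{eigv}_1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Common Mechanism Regression Beyond the Worst Case:\\
The Minimax Rate for Every Spectrum of Local Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flood forecasts need river discharge data, which must often be inferred from satellite images and a few gauge readings per site. In common mechanism regression (CMR), $I$ sites with $T$ images each share one vector over $B$ spectral bands and have their own regressors over $P$ pixels. The best known guarantee for the shared vector is a squared error of about $B/(IT)+BP/(IT^2)$, whatever the shape of the local regressors. We replace it with an explicit rate that depends on the whole spectrum of their second moment. The new rate is never of larger order and can be free of $P$. For noiseless data and $2\le T\le cP$, we prove a matching minimax lower bound for every spectrum. At the sample sizes that the earlier guarantee requires, a polynomial-time algorithm attains the new rate without knowing the spectrum, up to a term exponentially small in $T$. Worked examples show gains of up to a factor $P$ and more, and an abrupt drop in the optimal error as sites are added.
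\end{abstract}

\section{Introduction}

A flood warning is only as good as the discharge record behind it. Gauges are expensive, and many dangerous rivers have few of them. Satellites photograph these rivers anyway, so it is natural to learn a map from multispectral images to discharge. The obstacle is that a single site offers only a handful of labeled images.

Multitask learning addresses such a shortage by tying the sites together \cite{ando}. Gigi et al.\ \cite{source} proposed the CMR model, in which all sites combine the $B$ bands with the same weights and each site then regresses on its own $P$ pixels. For Gaussian features and noiseless labels, their theorem gives a spectral estimate of the shared weights with squared error $\epsilon$, with probability $1-1/\sqrt{IT}$, once $\sqrt{IT}\ge CP^2B^2/\epsilon^2$. Here $I$ counts sites and $T$ counts images per site. A sequel \cite{sequel} allows higher rank and correlated features. In rank one it lowers the squared error to
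\begin{equation}\label{old}
\frac{B}{IT}+\frac{BP}{IT^2},
\end{equation}
up to logarithms and a constant that depends on the regressors. This is the best guarantee we know of for $T<P$. The convex program of \cite{srinivasa} treats the same measurements, with the aim of recovering every local matrix.

A parallel literature studies vector features and a shared subspace \cite{tripuraneni,niu,cai,yangwu}. Its rates \cite{niu,cai} have two terms similar to those of (\ref{old}), and they involve the spectrum of the tasks only through its extreme eigenvalues. CMR behaves differently, because the pixel directions are a nuisance and an estimator may discard those that carry little signal. Weighting a nuisance mode is known to help in principal component analysis \cite{hong,baharav,lyu}, and alternating projections exploit exact low rank in tensor models \cite{zhangxia}. These works do not determine the optimal error for an arbitrary spectrum with unknown eigenvectors.

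Our main contribution is to determine this error for CMR. The bound (\ref{old}) charges for all $P$ pixels, as if the sites had nothing spatial in common. We show that each spatial pattern whose strength exceeds $\sqrt{IP}$ adds an explicit amount to the effective sample size, and that weaker patterns add nothing. The threshold is the familiar one for spiked matrices \cite{bbp}. If the leading patterns carry almost all the energy, the error shrinks further, in proportion to the energy left over. We keep the Gaussian features of \cite{source}, place no moment conditions on the regressors, and allow label noise in the upper bounds.

Several of our tools are borrowed. The linearization of signs is from \cite{plan}, and products of two independent replicas appear in \cite{kong,niu}. We also use low-rank projection as in \cite{jain}, the small-ball method \cite{mendelson}, the counting argument for reusing a holdout set \cite{dwork}, the conditioned second moment method \cite{perry}, and the reverse logarithmic Sobolev inequality \cite{bgl}.

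\section{Common Mechanism Regression (CMR)}

Site $i=1,\dots,I$ provides $T$ pairs $(y_{it},X_{it})$ with $X_{it}\in\mathbb R^{B\times P}$ and
\begin{equation}\label{model}
y_{it}=\bar w^TX_{it}\bar v_i+\sigma_i\xi_{it},\qquad \|\bar w\|=1 .
\end{equation}
All entries of the $X_{it}$ and all $\xi_{it}$ are independent standard normal. The unknown $\bar v_i$ and $\sigma_i$ are arbitrary, subject to $s_i^2:=\|\bar v_i\|^2+\sigma_i^2>0$. The setting of \cite{source} has $\sigma_i=0$ and i.i.d.\ $\bar v_i$. We write $\dist$ for the sine of the angle between two lines, $\Id$ for the identity, and $c,C$ for positive universal constants.

Let $\theta_i=\bar v_i/s_i$, and let $\lambda_1\ge\dots\ge\lambda_P$ be the eigenvalues of $\frac1I\sum_i\theta_i\theta_i^T$. The strength of pattern $j$ is $e_j=IT\lambda_j$. With $S=\sum_je_j$, define the effective sample sizes
\begin{equation}\label{N}
N_0=\frac{S^2}{S+IP},\qquad
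N(\tau)=N_0+\sum_{j:\,e_j\ge\tau}\frac{e_j^2}{e_j+I+P}.
\end{equation}
Always $N_0\le N(\tau)\le 2IT$. Without noise $S=IT$, and $B/N_0$ is exactly (\ref{old}). The energy outside the leading patterns is
\begin{equation}\label{nu}
\nu=1-\sum_{j\le k}\lambda_j,\qquad k=\Big\lfloor \frac{c_0IT}{I+P}\Big\rfloor ,
\end{equation}
where $c_0$ is a small universal constant. For a confidence parameter $\ell\ge1$, put $B_\ell=B+\ell$ and $\tau_\ell=\sqrt{IP}+\sqrt{(I+P)\ell}+\ell$.

We estimate $\bar w$ by a weighted version of the spectral method of \cite{source}. Let $p=\min(I,P)$ and $n=\max(I,P)$. From a block of $m$ samples per site, form
\[
Z_i=m^{-1/2}\sum_t\operatorname{sign}(y_{it})X_{it},\qquad Y(x)=[Z_1^Tx,\dots,Z_I^Tx]\quad(x\in\mathbb R^B).
\]
Transpose $Y(x)$ if $I<P$, so that it is $p\times n$. A second block gives $Y'(x)$. Let $\hat H(x)$ be the symmetric part of $Y(x)Y'(x)^T$. For a symmetric $p\times p$ weight $W$, let $Q(W)$ be the symmetric matrix with $x^TQ(W)x=\ip{W}{\hat H(x)}$. The estimator has three stages, which use disjoint data marked by subscripts.
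\begin{enumerate}
\item Choose a set $\mathcal U$ of guesses. The \emph{fast} version takes the single top eigenvector $\eigv Q_1(\Id)$. The \emph{exhaustive} version takes a $1/2$-net of the unit sphere of size at most $5^B$.
\item For $u\in\mathcal U$, obtain $W(u)$ by clipping the eigenvalues of $(\hat H_2(u)-\tau\Id)/n$ to $[0,1]$. Here $\tau=K\tau_\ell$ for a large constant $K$.
\item Among $\Id$ and the nonzero $W(u)$, choose $W$ to maximize $\|Q_3(W)\|^2/(\|Q_3(W)\|+n\|W\|_F^2)$. Return $\eigv Q_3(W)$.
\end{enumerate}
When $\nu$ is small, we instead return a robust regression on fitted local regressors (Appendix~\ref{appB}).

\begin{theorem}\label{main}
Let $T\ge2$, $\ell\ge1$ and $N=N(C\tau_\ell)$. In each case below, with probability at least $1-e^{-\ell}$,
\[
\dist^2(\hat w,\bar w)\le C\,\bar\nu\,\frac{B+\ell}{N}.
\]
\begin{itemize}
\item[(a)] If $N\ge C(B+\ell)$, this holds for an estimator that is given $\ell$ and any number $\bar\nu\ge\nu$. The choice $\bar\nu=1$ is always allowed.
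\item[(b)] If $N_0\ge C(B+\ell)$, it holds with $\bar\nu=\min\{1,\nu+Ie^{\ell-cT}\}$ for a polynomial-time algorithm that is given only $\ell$.
\end{itemize}
\end{theorem}

Without noise, keeping only $N\ge N_0$ and $\bar\nu\le1$ already gives (\ref{old}), with no logarithms and a universal constant. Taking $\ell=\max\{1,\frac12\log(IT)\}$ then gives the guarantee of \cite{source} for $T\ge2$. No universal constant is possible for $T=1$. Indeed, if $\bar v_i$ has a random sign and $\log\|\bar v_i\|$ is uniform on an ever longer interval, the labels become independent of the features in total variation.

The remaining gains cannot be improved. To state this, we return to the noiseless setting with $\bar v_i$ drawn i.i.d.\ from a law $\mu$. Fix any $\lambda_1\ge\dots\ge\lambda_P\ge0$ with sum one, and compute (\ref{N}) and (\ref{nu}) from it. Let $\mathcal M(\lambda)$ consist of the laws for which the eigenvalues $\lambda'_j$ of $\Sigma_\mu=\E[vv^T/\|v\|^2]$ satisfy
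\[
\lambda'_j\ge\lambda_j/40\quad\text{for all }j,\qquad \sum_{j>k}\lambda'_j\le40\nu .
\]
Let $\mathcal E(\lambda)$ be the infimum of the $\epsilon$ for which some estimator has $\dist^2(\hat w,\bar w)\le\epsilon$ with probability at least $0.9$, for every $\bar w$ and every $\mu\in\mathcal M(\lambda)$.

\begin{theorem}\label{minimax}
Let $B\ge2$ and $2\le T\le cP$. Put $N_+=N(C\sqrt{IP})$ and $N_-=N(c\sqrt{IP})$. For every spectrum $\lambda$,
\[
\mathcal E(\lambda)\le C\,\frac{\nu B}{N_+}\quad\text{if }N_+\ge CB,
\qquad\qquad
\mathcal E(\lambda)\ge c\,\nu\min\Big\{1,\frac{B}{N_-}\Big\}.
\]
Moreover, $\mathcal E(\lambda)\ge c$ if $N_-\le cB$.
\end{theorem}

The two thresholds differ only by a constant factor in the number of sites. Thus both the rate and the sample size requirement of Theorem~\ref{main}(a) are optimal in this range.

The upper bound starts from the identity $\E Q(W)=\ip WH\,\bar w\bar w^T$, where $H$ is a multiple of the Gram matrix of the $\theta_i$. The fluctuations of $Q(W)$ grow with $\|W\|_F$, and the clipped weight balances the two effects (Appendix~\ref{appA}). The factor $\nu$ comes from predicting most sites to relative accuracy $\sqrt\nu$ (Appendix~\ref{appB}). For the lower bound we rotate the weak patterns at random and show that they then carry no more Fisher information about $\bar w$ than isotropic regressors do (Appendix~\ref{appC}).

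\section{Worked examples}

We illustrate the theorems by evaluating their formulas; we report no simulations. The table gives the order of $\mathcal E(\lambda)$ for $2\le T\le cP$, valid once $N_+\ge CB$. In every row the earlier guarantee (\ref{old}) is of order $BP/(IT^2)$. ``Half in $r$ patterns'' means $\lambda_j=\frac1{2P}+\frac1{2r}\mathbf 1\{j\le r\}$.

\begin{center}
\begin{tabular}{llll}
\toprule
Spectrum & Regime & $N_\pm$ & $\mathcal E(\lambda)$\\
\midrule
Flat & all & $IT^2/P$ & $BP/(IT^2)$\\
Half in $r\ge T$ patterns & $IT^2\le cPr^2$ & $IT^2/P$ & $BP/(IT^2)$\\
Half in $r\ge T$ patterns & $IT^2\ge CPr^2$ & $IT^2/r$ & $Br/(IT^2)$\\
Half in one pattern & $IT\le P\le cIT^2$ & $I^2T^2/P$ & $BP/(I^2T^2)$\\
$\lambda_j\propto j^{-\alpha}$, $\alpha>1$ & $I\ge P$, $T\ge C_\alpha$ & $IT$ & $B/(IT^\alpha)$\\
Rank at most $k$ & all & $IT$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

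The first row shows that (\ref{old}) is sharp for flat spectra. The next two show that a constant-factor increase in the number of sites can divide the optimal error by $P/r$. They also show that $IT^2\ge C(Br+Pr^2)$ suffices for recovery, whereas (\ref{old}) needs $IT^2\ge CBP$. In the fourth row the error falls as $I^{-2}$. For the power law, whose constants depend on $\alpha$, the number of pixels disappears from the rate. At $\alpha=2$ the gain over (\ref{old}) is a full factor $P$, and Theorem~\ref{main}(b) attains it in polynomial time when $N_0\ge CB$ and $T\ge C\log I$.

\section{Summary and Future Directions}

We determined the minimax error for the common mechanism, for every spectrum of the local regressors, in the noiseless regime $2\le T\le cP$. Spatial patterns that many sites share can be learned and used to estimate the spectral mechanism more accurately than the worst case allows.

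Some questions remain. When $N_0\ll B\ll N$ our estimator uses exhaustive search, and the gap known in tensor models \cite{zhangxia} suggests that this may be unavoidable. We do not know whether the term $Ie^{\ell-cT}$ in Theorem~\ref{main}(b) can be removed, and we claim no optimality for $T>cP$. On the modeling side, it would be useful to cover the correlated features and higher-rank mechanisms of \cite{sequel}.

\appendix

\section{The weighted spectral estimator}\label{appA}

We prove failure probabilities $Ce^{-\ell}$; replacing $\ell$ by $\ell+\log C$ gives the stated form. We use standard facts on nets, concentration, Gaussian matrices and eigenvector perturbation from \cite{vershynin}.

\begin{proposition}\label{spectral}
The exhaustive version if $N\ge CB_\ell$, and the fast version if $N_0\ge CB_\ell$, satisfy $\dist^2(\hat w,\bar w)\le CB_\ell/N$ with probability $1-Ce^{-\ell}$.
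\end{proposition}

\paragraph{Splitting the data.}
If $T\ge6$, each stage receives two blocks of $m=\lfloor T/6\rfloor$ samples per site. If $T<6$ and $I\ge P$, take $m=1$ and assign each site to one uniformly random stage, setting its matrices to zero in the other stages. If $T<6$ and $I<P$, then all $e_j<6\sqrt{IP}$ and $N=N_0$. In that case we run only stage 3, on all sites, with $m=1$ and $W=\Id$.

Joint normality gives $\E[\operatorname{sign}(y_{it})X_{it}]=\sqrt{2/\pi}\,\bar w\theta_i^T$. Let $M$ be $\sqrt{2m/\pi}\,[\theta_1,\dots,\theta_I]$, transposed if $I<P$, and put $H=MM^T$. The $j$th eigenvalue of $H$ is at least $e_j/20$. Let $M_s$ and $H_s\preceq H$ be the same matrices with the sites absent from stage $s$ set to zero.

\begin{lemma}\label{bilinear}
Condition on the assignment. Fix a unit vector $x$, a matrix $0\preceq W\preceq\Id$ and $L\ge1$. With probability $1-Ce^{-L}$,
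\[
\big|\ip{W}{\hat H_s(x)-\ip{x}{\bar w}^2H_s}\big|\le C\Big(\sqrt{L(\ip W{H_s}+n\|W\|_F^2)}+L\Big).
\]
\end{lemma}

\begin{proof}
Put $\beta=\ip x{\bar w}$. Then $Y=\beta M_s+E$ and $Y'=\beta M_s+E'$, with $E,E'$ independent and centered. Multiplying a Gaussian variable by a sign does not change its absolute value. Hence $\E e^{\ip FE}\le e^{C\|F\|_F^2}$ for all $F$, and likewise for $E'$. The quantity to be bounded is $\beta\ip{WM_s}{E+E'}+\ip E{WE'}$. The first term is sub-Gaussian with variance proxy $C\|WM_s\|_F^2\le C\ip W{H_s}$. For the second, let $G$ be a standard Gaussian matrix. For $|t|\le c$,
\[
\E e^{t\ip E{WE'}}\le\E e^{Ct^2\|WE'\|_F^2}=\E e^{\sqrt{2C}\,t\ip{WG}{E'}}\le\E e^{C't^2\|WG\|_F^2}\le e^{2C't^2n\|W\|_F^2}.
\]
Chernoff's bound completes the proof.
\end{proof}

\begin{lemma}\label{net}
Let $H_*\succeq0$ be fixed and let $D$ be a random symmetric $p\times p$ matrix. Suppose that for each unit $z$ and $L\ge1$, $|z^TDz|\le C(\sqrt{L(z^TH_*z+n)}+L)$ with probability $1-Ce^{-L}$. If $K$ is large, then $\pm D\preceq(H_*+\tau\Id)/12$ with probability $1-Ce^{-\ell}$.
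\end{lemma}

\begin{proof}
Put $R=H_*+\tau\Id$ and $L=\ell+3p$. The assumed bound is at most $z^TRz/24$. Apply it to the directions of $R^{-1/2}z_0$, for $z_0$ in a $1/4$-net of size $9^p$. This gives $\|R^{-1/2}DR^{-1/2}\|\le1/12$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{spectral}]
With probability $1-Ce^{-\ell}$, every stage satisfies
\begin{equation}\label{assign}
H_s\succeq H/4-\tau\Id/12,\qquad \tr H_s\ge\tr H/4-C\ell .
\end{equation}
This is trivial when $H_s=H$. Under random assignment it follows from Bernstein's inequality and Lemma~\ref{net}, applied to $D=H_s-H/3$. Define
\[
G_s(W)=\frac{\ip W{H_s}^2}{\ip W{H_s}+n\|W\|_F^2}.
\]
By (\ref{assign}), $G_s(\Id)\ge cN_0$ whenever $N_0\ge C\ell$.

\emph{The last stage nearly matches the best candidate.} Condition on the first two stages. For a candidate $W$, write $a=\ip W{H_3}$, $\hat a=\|Q_3(W)\|$, $F=n\|W\|_F^2$ and $\varepsilon=\|Q_3(W)-a\bar w\bar w^T\|$. Apply Lemma~\ref{bilinear} with $L=\ell+5B$ to all candidates and all $x$ in a $1/4$-net. This gives $\varepsilon\le C(\sqrt{B_\ell(a+F)}+B_\ell)$ for every candidate. Since $|a-\hat a|\le\varepsilon$, the same bound holds with $\hat a$ in place of $a$, for a larger $C$. Consequently, for $h\in\{a,\hat a\}$,
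\begin{equation}\label{rel}
\varepsilon\le Ch\sqrt{B_\ell/g}\qquad\text{whenever } g:=h^2/(h+F)\ge B_\ell .
\end{equation}
Suppose some candidate has $G_3(W)\ge cN$. By (\ref{rel}) it has $\hat a\ge a/2$, so its score in stage 3 is at least $cN/4$. The selected candidate scores at least as much, so for it $\varepsilon\le C\hat a\sqrt{B_\ell/N}\le\hat a/4$. The Davis--Kahan inequality gives $\dist(\hat w,\bar w)\le2\varepsilon/a\le C\sqrt{B_\ell/N}$.

\emph{A good candidate exists.} If $N_0\ge N/2$, take $\Id$. Otherwise, note that $\mathcal U$ contains a $u$ with $\ip u{\bar w}^2\ge1/2$. This is clear for the net. In the fast version it follows from (\ref{rel}) for $Q_1(\Id)$. Apply Lemma~\ref{bilinear} with $W=zz^T$, and then Lemma~\ref{net} with $H_*=H_2$. Together with (\ref{assign}), they give
\[
H/10-\tau\Id\preceq\hat H_2(u)\preceq5H_3+\tau\Id .
\]
Let $g_j$ be the positive part of the $j$th eigenvalue of $\hat H_2(u)-\tau\Id$. The right inequality gives
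\[
5\ip{W(u)}{H_3}\ge\sum_j\min(g_j,g_j^2/n)\ge n\|W(u)\|_F^2 .
\]
The left one gives $g_j\ge e_j/400$ whenever $e_j\ge800\tau$. Therefore $G_3(W(u))\ge\ip{W(u)}{H_3}/6\ge c(N-N_0)\ge cN/2$.
\end{proof}

\section{The factor $\nu$ and the proof of Theorem~\ref{main}}\label{appB}

We may assume $k\ge1$, since otherwise $\nu=1$. We first fix a small constant $\delta$, and then choose $c_0$ small and the constant of Theorem~\ref{main} large in terms of $\delta$. In expressions such as $C\delta$, the constant does not depend on $\delta$. Note that $IT\ge N/2$ is a large multiple of $B_\ell$.

Let $\Pi$ project onto the top $k$ eigenvectors of $\sum_i\theta_i\theta_i^T$. Put
\[
\zeta_{it}=y_{it}-\bar w^TX_{it}\Pi\bar v_i\sim N(0,d_i^2),\qquad
R_i(w,v)^2=\sigma_i^2+\|\bar w\bar v_i^T-wv^T\|_F^2 .
\]
Then $\frac1I\sum_id_i^2/s_i^2=\nu$, and $R_i(w,v)^2$ is the mean squared prediction error at site $i$.

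We use symmetrization and the contraction principle \cite[Lemma 6.3, Theorem 4.12]{lt} in the following form. Let $(x_j,\psi_j)$ be independent pairs, where $x_j$ is standard Gaussian and $\psi_j$ is a $1$-Lipschitz function with $\psi_j(0)=0$. For any bounded set of arrays $(h_j)$, with probability $1-e^{-\ell}$,
\begin{equation}\label{contr}
\sup_h\Big|\sum_j\big(\psi_j(\ip{x_j}{h_j})-\E\psi_j(\ip{x_j}{h_j})\big)\Big|
\le C\,\E\sup_h\Big|\sum_j\ip{x_j}{h_j}\Big|+C\sup_h\Big(\ell\sum_j\|h_j\|^2\Big)^{1/2}.
\end{equation}
Indeed, those results bound the exponential moments of the left side by the exponential moments of four times the Gaussian supremum, to which Gaussian concentration applies.

Write $[a_i]$ for the matrix with columns $a_i$. Let $\mathcal C$ be the convex hull of the arrays $(xa_i^T)_{i\le I}$ with $\|x\|\le1$, $\|[a_i]\|_F\le\sqrt I$ and nuclear norm $\|[a_i]\|_*\le\sqrt{kI}$.

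\begin{lemma}\label{rip}
Take a block of $m\ge T/10$ samples per site, and let $\psi(x)$ be $|x|$ or $\min(|x|,1)$. With probability $1-e^{-\ell}$, every $\Delta\in20\,\mathcal C$ satisfies
\[
\Big|\frac1{Im}\sum_{i,t}\psi(\ip{X_{it}}{\Delta_i})-\frac1I\sum_i\E\psi(\|\Delta_i\|_F\,g)\Big|\le\delta,\qquad g\sim N(0,1).
\]
\end{lemma}

\begin{proof}
By Chevet's inequality, the Gaussian width of $\mathcal C$ is at most $\sqrt{BI}+\sqrt{kI}(\sqrt I+\sqrt P)$. Hence (\ref{contr}) bounds the left side by $C\sqrt{(B_\ell+k(I+P))/(IT)}\le\delta$.
\end{proof}

\begin{lemma}\label{lad}
Let $0<\eta\le1/32$, let $w$ be a unit vector, and let $\mathcal I$ be a set of at least $I/2$ sites. Suppose that $R_i(w,v_i)\le\eta s_i$ for at least three quarters of the $i\in\mathcal I$. From $\eta$, the $v_i$ and a fresh block of $m\ge T/10$ samples per site, one linear program gives $\dist^2(\hat w,\bar w)\le C\eta^2B_\ell/(IT)$ with probability $1-e^{-\ell}$.
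\end{lemma}

\begin{proof}
Discard the sites of $\mathcal I$ with $v_i=0$. At the others, set $x_{it}=X_{it}v_i/\|v_i\|$, and let $\tilde y_{it}$ be $y_{it}/\|v_i\|$ plus independent $N(0,\eta^2)$ noise. Let $\hat w$ be the direction of a minimizer of $f(z)=\sum|\tilde y_{it}-z^Tx_{it}|$. This sum has $n_1\ge cIT$ terms.

The $x_{it}$ are standard Gaussian. Moreover, $\tilde y_{it}$ equals $\alpha_i\bar w^Tx_{it}$ plus an independent $N(0,\rho_i^2)$ variable, where $\alpha_i=\ip{\bar v_i}{v_i}/\|v_i\|^2$ and $\rho_i\ge\eta$. Put $\beta=\ip w{\bar w}$. At a site with $R_i\le\eta s_i$ we have $\sigma_i^2+\|\bar v_i-\beta v_i\|^2\le\eta^2s_i^2$ and $|\|v_i\|-s_i|\le2\eta s_i$. It follows that $|\beta|\ge1/2$, $|\alpha_i-\beta|\le2\eta$ and $\rho_i\le3\eta$.

Now $\E f(z)=m\sqrt{2/\pi}\sum_i(\|z-\alpha_i\bar w\|^2+\rho_i^2)^{1/2}$, whose minimizer has the form $z^*=\alpha\bar w$. If $|\alpha-\beta|>5\eta$, the terms of the accurate sites would have slopes of a common sign and of size at least $1/\sqrt2$. The other terms have slopes of size at most $1$ and could not cancel them. So $|\alpha-\beta|\le5\eta$, and $|\alpha|\ge1/4$.

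The Hessian of $(\|z\|^2+\rho^2)^{1/2}$ is at least $\rho^2(\|z\|^2+\rho^2)^{-3/2}\Id$. Thus the Hessian of $\E f$ is at least $(cn_1/\eta)\Id$ within distance $\eta$ of $z^*$. By (\ref{contr}), on the sphere $\|z-z^*\|=r\le\eta$,
\[
f(z)-f(z^*)\ge cn_1r^2/\eta-Cr\sqrt{n_1B_\ell}.
\]
This is positive for $r=C'\eta\sqrt{B_\ell/n_1}$. By convexity, every minimizer of $f$ lies inside that sphere.
\end{proof}

\subsection*{Proof of Theorem~\ref{main}(a)}

If $\bar\nu$ exceeds a small constant, use Proposition~\ref{spectral}. Otherwise split the samples into two blocks. Choose a unit vector $w$ and a matrix $[v_i]$ of rank at most $k$ such that
\[
|y_{it}-w^TX_{it}v_i|\le\delta^{-2}\sqrt{\bar\nu}\,|y_{it}|
\]
for all but a $3\delta$ fraction of the first block. This requirement is invariant under rescaling a site, so in the analysis we take $s_i=1$.

By Hoeffding's inequality, all but a $3\delta$ fraction of the samples satisfy $\delta\le|y_{it}|\le1/\delta$ and $|\zeta_{it}|\le\sqrt{\bar\nu}/\delta$. Hence $(\bar w,[\Pi\bar v_i])$ is feasible. For any feasible point, put $D_i=\bar w(\Pi\bar v_i)^T-wv_i^T$. Then $|\ip{X_{it}}{D_i}|\le2\delta^{-3}\sqrt{\bar\nu}$ outside a $6\delta$ fraction of the samples.

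Let $\Delta_i=D_i/\|D_i\|_F$ if $\|D_i\|_F>2\delta^{-4}\sqrt{\bar\nu}$, and let $\Delta_i=0$ otherwise. Splitting $w$ into its components along and orthogonal to $\bar w$ shows that $\Delta\in20\,\mathcal C$. For $\psi(x)=\min(|x|,1)$, the empirical average in Lemma~\ref{rip} is at most $7\delta$. So $\Delta_i\ne0$ for at most $C\delta I$ sites. Also $R_i\le d_i+\|D_i\|_F$, and $d_i\le10\sqrt{\bar\nu}$ for $99\%$ of the sites. Thus three quarters of the sites have $R_i\le\eta:=3\delta^{-4}\sqrt{\bar\nu}$.

If $\bar\nu=0$, this forces $w=\pm\bar w$. Otherwise apply Lemma~\ref{lad} to the second block, and use $N\le2IT$. \qed

\subsection*{Proof of Theorem~\ref{main}(b)}

Let $c_1$ be a small constant. If $c_1T<6+\ell+\log I$, then $Ie^{\ell-c_1T}\ge e^{-6}$, and the fast version of Proposition~\ref{spectral} suffices. Otherwise split the samples into five blocks of size $m=\lfloor T/5\rfloor$.

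From block 1, Proposition~\ref{spectral} gives a unit vector $u$ with $\dist(u,\bar w)\le\delta$. Divide the labels of each site by their root mean square in block 2. With probability $1-2Ie^{-cm}$, we then have $1/2\le s_i\le2$ for all $i$, so that $\frac1I\sum_id_i^2\le4\nu$. Put
\[
\mathcal B=\{w:\ip uw=1,\ \|w-u\|\le2\delta\},\qquad w^*=\bar w/\ip u{\bar w}\in\mathcal B,\qquad v_i^\circ=\ip u{\bar w}\,\Pi\bar v_i .
\]

\paragraph{The iteration.}
For each target $\eta=2^{-a}$, with integer $6\le a\le c_1T$, we run at most $L=4(a+2)$ rounds. The state consists of $w\in\mathcal B$, a matrix $[v_i]$ of rank at most $k$, and radii $\eta_i\in[\eta,4]$ that are powers of two. Initially $w=u$, $v_i=0$ and $\eta_i=4$. A round has three steps.
\begin{enumerate}
\item On block 3, minimize to accuracy $\delta$ the convex function
\[
\frac1{Im}\sum_{i,t}\eta_i^{-1}\big|y_{it}-\ip{X_{it}}{wv_i^T+wh_i^T+qv_i^T}\big|
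\]
over $(q,[h_i])$, subject to $w+q\in\mathcal B$, $\|h_i\|\le2\eta_i$, $\|q\|\|v_i\|\le3\eta_i$ and $\|[h_i/\eta_i]\|_*\le3\sqrt{kI}$.
\item Set $w^+=w+q$. Let $[v_i^+/\eta_i]$ be a best rank-$k$ approximation of $[(v_i+h_i)/\eta_i]$.
\item Let $\hat R_i$ be the root mean square residual of $(w^+,v_i^+)$ on block 4. If $\hat R_i>2$, reset $v_i^+=0$ and $\eta_i^+=4$. Otherwise let $\eta_i^+$ be the least power of two that is at least $\max\{\eta,\eta_i/2,2\hat R_i\}$.
\end{enumerate}
The run stops and \emph{succeeds} once half of the radii equal $\eta$.

\paragraph{The radii are valid.}
Let $R_i^+=R_i(w^+,v_i^+)$, evaluated before any reset. Fix a site $i$, and condition on all data except its block 4. The run depends on that block only through the earlier radii and reset decisions of site $i$. The exponent of the radius starts at its maximum and drops by at most one per round. So there are at most $\binom{2j}{j}2^j\le8^L$ possible histories of length $j\le L$. When a history is fixed in advance, the next $m\hat R_i^2$ is $(R_i^+)^2$ times a $\chi^2_m$ variable.

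Take a union bound over sites, targets, rounds and histories. Since $L\le12c_1T$ and $c_1$ is small, we always have $R_i^+/2\le\hat R_i\le2R_i^+$, except with probability $Ie^{-c_1T}\le e^{-\ell}$. Hence, in every round,
\begin{equation}\label{radii}
R_i(w,v_i)\le\eta_i,\qquad \eta_i^+\le\max\{\eta,\ \eta_i/2,\ 8R_i^+\}.
\end{equation}

\paragraph{Every target $\eta\ge\sqrt\nu/\delta$ succeeds.}
Work on the event of Lemma~\ref{rip} for block 3 with $\psi(x)=|x|$. By Gaussian concentration we may also assume $\frac1{Im}\sum|\zeta_{it}|\le C\sqrt\nu$ on that block. Note that $\frac1I\sum_id_i^2/\eta_i^2\le4\delta^2$.

The matrix $\bar w\bar v_i^T-wv_i^T$ has Frobenius norm at most $\eta_i$. Multiplying it by $u^T$ gives $\|\ip u{\bar w}\bar v_i-v_i\|\le\eta_i$. Therefore
\[
\|v_i^\circ-v_i\|\le\eta_i+d_i,\qquad \|w^*-w\|\|v_i\|\le3\eta_i .
\]
Put $q^*=w^*-w$. Let $h_i^*=v_i^\circ-v_i$ if $d_i\le\eta_i$, and $h_i^*=0$ otherwise. The remainder $r_i=v_i^\circ-v_i-h_i^*$ has norm at most $2d_i$. Both $[h_i^*]$ and $[r_i]$ have rank at most $2k$, so $(q^*,[h_i^*])$ is feasible. Its residuals are
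\[
\zeta_{it}+\ip{X_{it}}{q^*h_i^{*T}+w^*r_i^T}.
\]
Since $\|q^*\|\le4\delta$, Lemma~\ref{rip} shows that its objective value is at most $C\delta$.

For the computed solution, put $\Delta_i=\big(w(h_i-h_i^*)^T+(q-q^*)v_i^T\big)/\eta_i$. The constraints give $\Delta\in20\,\mathcal C$ and $\|\Delta_i\|_F\le14$. Both objective values are at most $C\delta$, so the triangle inequality and Lemma~\ref{rip} give $\frac1I\sum_i\|\Delta_i\|_F\le C\delta$. Hence also $\frac1I\sum_i\|\Delta_i\|_F^2\le C\delta$. Multiplying $\Delta_i$ by $u^T$ yields
\[
\|h_i-h_i^*\|\le\eta_i\|\Delta_i\|_F,\qquad \|w^+-w^*\|\|v_i\|\le3\eta_i\|\Delta_i\|_F .
\]
The matrix $[v_i^\circ/\eta_i]$ has rank at most $k$, so step 2 at most doubles the Frobenius distance to it. Thus $\frac1I\sum_i\|v_i^+-v_i^\circ\|^2/\eta_i^2\le C\delta$. Finally,
\[
R_i^+\le d_i+2\|v_i^+-v_i^\circ\|+\|w^+-w^*\|\|v_i\|+4\delta(\eta_i+d_i),
\]
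and so $\frac1I\sum_iR_i^+/\eta_i\le C\sqrt\delta$.

By (\ref{radii}), $\log_2(\eta_i^+/\eta_i)\le-\mathbf 1\{\eta_i>\eta\}+16R_i^+/\eta_i$. Until the run succeeds, the nonnegative potential $\frac1I\sum_i\log_2(\eta_i/\eta)$ therefore drops by at least $1/4$ per round. It starts at $a+2$, so $L$ rounds suffice.

\paragraph{The output.}
If no target succeeds, then $\nu\ge c$, and we return the fast spectral estimate from all the data. Otherwise the smallest successful target satisfies $\eta^2\le C\min\{1,\nu+e^{-c_1T}\}$, with $C$ depending on $\delta$. By (\ref{radii}), the sites with $\eta_i=\eta$ have $R_i\le2\eta s_i$. Rescale $w$ to unit length and the $v_i$ inversely, and apply Lemma~\ref{lad} to block 5 of these sites. In total we solve $O(T^2)$ convex programs and eigenvalue problems, so the running time is polynomial. \qed

\section{Proof of Theorem~\ref{minimax}}\label{appC}

\subsection*{The upper bound}

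Hats denote quantities computed from the sampled $\theta_i$. We have $\hat N_0=N_0$. Projecting onto the top $k$ eigenvectors of $\Sigma_\mu$ and using Markov's inequality gives $\hat\nu\le2000\nu$ with probability $0.98$.

If $I\lambda_1\le C_2$ for a large constant $C_2$, then all $e_j\le C_2T$, and $N_+\le N_0+C_2IT^2/P\le CN_0$. Otherwise put $\omega_j=e_j/(e_j+I+P)$ for the indices counted in $N_+$, and $\omega_j=0$ for the rest. Assume $\omega_1>0$, since otherwise $N_+=N_0$. Let $W$ have eigenvalues $\omega_j$ and the ordered eigenvectors of $\Sigma_\mu$. The variables $\theta_i^TW\theta_i$ lie in $[0,\omega_1]$, and their sum has mean at least $C_2\omega_1/40$. By Chernoff's bound and the trace inequality, with probability $0.98$,
\[
\sum_j\omega_j\hat e_j\ge T\sum_i\theta_i^TW\theta_i\ge(N_+-N_0)/80 .
\]
The indices with $\hat e_j<e_j/160$ contribute at most $(N_+-N_0)/160$. The others satisfy $\omega_j\le160\,\hat e_j/(\hat e_j+I+P)$. Hence $\hat N(C\sqrt{IP}/160)\ge N_+/160^2$. Now apply Theorem~\ref{main}(a) with $\ell=3$ and $\bar\nu=2000\nu$.

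\subsection*{Reduction to Fisher information}

Put a prior on $(\bar v_i)$ that is a mixture of laws $\mu^{\otimes I}$ with $\mu\in\mathcal M(\lambda)$. Let $A_i$ be the $T\times P$ matrix with rows $\bar w^TX_{it}$. Let $f(y\mid A)$ be the density of all the labels given $A=(A_i)$, and define $J=\E\|\nabla_A\log f(y\mid A)\|^2$. For our priors, $f$ is smooth and positive wherever all $A_i$ have full row rank. Almost surely this holds along any fixed great circle of values of $\bar w$, because rank deficiency has codimension $P-T+1\ge2$.

\begin{lemma}\label{assouad}
$\mathcal E(\lambda)\ge c\min\{1,B/J\}$.
\end{lemma}

\begin{proof}
Move $\bar w$ along a great circle at unit speed. The derivative of $A$ is a standard Gaussian array independent of $(A,y)$, so the Fisher information is $J$. Integrating the derivative of the square root of the density, two parameters at angle $\varphi$ have total variation distance at most $\varphi\sqrt J/2$.

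We now use Assouad's argument. Let $r^2=\min\{1/4,(B-1)/(10J)\}$ and
\[
w_\omega=\big(\sqrt{1-r^2},\ r\omega/\sqrt{B-1}\big),\qquad\omega\in\{\pm1\}^{B-1}.
\]
Neighbors are at total variation distance at most $1/2$. For uniform $\omega$, any estimate of $\omega$ thus has expected Hamming error at least $(B-1)/4$. Its error is then at least $(B-1)/8$ with probability at least $1/7$. At Hamming distance $d$ we have $\dist^2(w_\omega,w_{\omega'})\ge2r^2d/(B-1)$. Rounding $\hat w$ to the nearest $w_\omega$ shows that $\dist^2(\hat w,\bar w)\ge r^2/16$ with probability at least $1/7>0.1$.
\end{proof}

Our priors have the form $\bar v_i=b_i+\sigma z_i$, where $\|b_i\|\le1$, $0<\sigma\le1$, and the $z_i\sim N(0,\Id/P)$ are independent of each other and of the $b_i$. Since $P\ge2/c$ is large, restricting to the event $\|z_i\|^2\le2$ gives
\begin{equation}\label{member}
\Sigma_\mu\succeq\tfrac1{12}\big(\E_\mu b_ib_i^T+\sigma^2\Id/P\big).
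\end{equation}
Given $A$, the label vector of site $i$ is $A_ib_i+N(0,K_i)$, with $K_i=\sigma^2A_iA_i^T/P$.

Let $J(A,K)$ be the trace of the Fisher information about $A$ when the noise covariances are held fixed at $K=(K_i)$. We use the standard facts that revealing a latent variable increases Fisher information and adding independent noise decreases it. In particular, $J(A,K)\le\sum_i\tr K_i^{-1}$, and $J(A,K)$ is decreasing in $K$.

The score of $f$ is the sum of this score and the score through $K_i=K_i(A)$. After the $b_i$ are revealed, the latter at site $i$ is $\Gamma^{-1/2}(gg^T-\Id)\Gamma^{-1/2}A_i$, where $\Gamma=A_iA_i^T$ and $g\sim N(0,\Id_T)$. Its mean square is $(T+1)\E\tr\Gamma^{-1}=T(T+1)/(P-T-1)$; compare \cite[Theorem 3.2]{yangwu}. Hence
\begin{equation}\label{split}
J\le2\,\E J(A,K(A))+CIT^2/P .
\end{equation}
Below, $\epsilon_i$ denotes a vector of independent uniform signs.

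\subsection*{The case $\nu\le1/2$}

Among the top $k$ eigenvalues, those with $\lambda_j\ge1/(4k)$ have total mass at least $1/4$. Each has $e_j\ge(I+P)/(4c_0)$. For small $c_0$, this gives $N_\pm\ge IT/8$.

If $\nu>0$, take $b_i=\operatorname{diag}(\lambda)^{1/2}\epsilon_i$ and $\sigma^2=\nu$. Then $\|b_i\|=1$ and $\|\theta_i-b_i\|\le2\sigma\|z_i\|$, so $\sum_{j>k}\lambda'_j\le10\nu$. With (\ref{member}), this shows $\mu\in\mathcal M(\lambda)$. By (\ref{split}), $J\le CIT/\nu$, and Lemma~\ref{assouad} gives the lower bound. For $\nu=0$ that bound is trivial.

If $N_-\le cB$, then $IT\le B/100$. Take any $\mu\in\mathcal M(\lambda)$, draw $\bar w$ uniformly and reveal the $\bar v_i$. The labels determine only the projection of $\bar w$ onto the span of the $X_{it}\bar v_i$, and the remainder is spherically symmetric. So $\E\ip{\hat w}{\bar w}^2\le IT/B+1/(B-IT)<0.03$, and $\mathcal E(\lambda)\ge1/2$.

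\subsection*{The case $\nu>1/2$}

The tail constraint in $\mathcal M(\lambda)$ is now vacuous. We construct a prior with $J\le C(N_-+1)$, which proves both lower bounds by Lemma~\ref{assouad}.

Take $\sigma=1$ and $P'=\lfloor P/3\rfloor$. Partition $\{1,\dots,P'\}$ into three groups, specified below. Let $\Lambda_l$ be the $P'\times P'$ diagonal matrix that keeps the $\lambda_j$ of group $l$. On three disjoint blocks of $P'$ pixels, let $b_i$ equal $U_l\Lambda_l^{1/2}\epsilon_i^{(l)}$, where the $U_l$ are independent Haar orthogonal matrices common to all sites. Given the $U_l$, the regressors are i.i.d. Their law lies in $\mathcal M(\lambda)$ by (\ref{member}), since $\lambda_j\le3/P$ for $j>P'$.

Suppose first that $I\le P^3$. All $K_i\succeq\Id/4$, except with probability $Ie^{-cP}$. The diagonal entries of $K_i^{-1}$ are distributed as $P/\chi^2_{P-T+1}$, so $\E(\tr K_i^{-1})^2\le CT^2$. By the Cauchy--Schwarz inequality, the exceptional event contributes at most $CIT/P$ to (\ref{split}). Revealing the other two blocks when differentiating in each block, we obtain
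\begin{equation}\label{three}
J\le2(\bar J_1+\bar J_2+\bar J_3)+CIT^2/P .
\end{equation}
Here $\bar J_l=\E J(A,\Id/4)$ is computed in the model that contains only block $l$.

\begin{lemma}\label{lsi}
Suppose that all $\|b_i\|$ equal a constant $\beta\le1$, and that the law of $b=(b_i)$ is invariant under changing the sign of any one $b_i$. If $b'$ is an independent copy of $b$, then
\[
\E J(A,\Id/4)\le16\log\E\exp\Big(18T\sum_i\ip{b_i}{b_i'}\Big).
\]
\end{lemma}

\begin{proof}
Let $\gamma^2=9/8$. Consider the model with regressors $\gamma b_i$ and noise variance $1/4-\beta^2/8$. In both models the labels are marginally i.i.d.\ $N(0,s^2)$, with $s^2=\beta^2+1/4$. Let $\E_0$ denote expectation when the labels have this law and are independent of $A$. Let $F(A,y)$ be the likelihood ratio of the new model against that law. The likelihood ratio of the original model is then
\[
\mathsf PF(A,y)=\E_GF\big(A/\gamma+\sqrt{1-\gamma^{-2}}\,G,\ y\big),
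\]
with $G$ standard Gaussian. The reverse logarithmic Sobolev inequality for the Ornstein--Uhlenbeck semigroup \cite[Section 5.5]{bgl} states that
\[
\frac{\gamma^2-1}2\,\frac{\|\nabla_A\mathsf PF\|^2}{\mathsf PF}\le\mathsf P(F\log F)-\mathsf PF\log\mathsf PF .
\]
Take $\E_0$ and use Jensen's inequality twice. This gives $\E J(A,\Id/4)\le16\,\E_0F\log F\le16\log\E_0F^2$.

Let $h_j$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of one sample $(a,y)$ given $b_i$ is $\sum_j(\gamma\beta/s)^jh_j(y/s)h_j(\ip a{b_i}/\beta)$. Orthogonality gives
\[
\E_0F^2=\E\prod_i(1-\rho_i)^{-T},\qquad \rho_i=\gamma^2\ip{b_i}{b_i'}/s^2,\qquad|\rho_i|\le0.9 .
\]
Averaging over the sign of $b_i$ replaces the $i$th factor by $\cosh^T(x)\cosh(Tx)$, where $x=\operatorname{artanh}\rho_i$. This is at most $\cosh(2Tx)\le\cosh(18T\ip{b_i}{b'_i})$. Undoing the sign averaging proves the lemma.
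\end{proof}

A Haar orthogonal $P'\times P'$ matrix $O$ satisfies
\begin{equation}\label{haar}
\E e^{\ip OF}\le e^{C\|F\|_F^2/P}\qquad\text{for all }F .
\end{equation}
To see this, write a Gaussian matrix in polar form $G=O|G|$. Then $\E[G\mid O]=\alpha O$ with $\alpha\ge c\sqrt{P'}$, and Jensen's inequality applies.

Let $c_2$ be a small constant. Group 1 consists of the $j$ with $\lambda_j>1/I$ and $e_j<c_2\sqrt{IP}$. Of the remaining indices, group 2 has those with $e_j+I\ge P$, and group 3 has the rest. We drop the block index when treating one group.

\emph{Group 2.} Reveal $U$. Lemma~\ref{lsi} gives
\[
\bar J_2\le16I\sum_{j}\log\cosh(18T\lambda_j)\le C\sum_j\frac{e_j^2}{e_j+I}\le2C\sum_j\frac{e_j^2}{e_j+I+P}.
\]

\emph{Group 3.} Write $b_i=\pm Ua_i$, with $a_i=\Lambda^{1/2}\epsilon_i$ and additional independent signs, and reveal the $a_i$. Then $\sum_i\ip{b_i}{b'_i}=\ip O{\sum_i\pm a_ia_i^T}$ with $O$ Haar. By Lemma~\ref{lsi} and (\ref{haar}),
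\begin{equation}\label{g3}
\bar J_3\le\frac{CT^2}P\,\E\sum_{i,i'}\ip{a_i}{a_{i'}}^2\le\frac{CIT^2}P+C\sum_j\frac{e_j^2}{P}.
\end{equation}
In this group $e_j^2/P\le2e_j^2/(e_j+I+P)$.

An index in group 2 or 3 either has $e_j\ge c_2\sqrt{IP}$, and so is counted in $N_-$, or has $e_j\le T$. Indices of the second kind contribute at most $CIT^2/P\le2CN_0$ in total. So $\bar J_2+\bar J_3\le CN_-$.

\emph{Group 1.} This group has fewer than $I$ indices. Restrict $\Lambda$ to them, and let $R$ be the matrix of their signs, with one column per site. The event $\mathcal R=\{\|R\|\le C_3\sqrt I\}$ has probability at least $1-e^{-I}$ and is invariant under sign changes of columns. Reveal whether it occurs. By the first inequality in (\ref{g3}), its complement contributes at most $Ce^{-I}T^2I^2/P\le CIT^2/P$.

On $\mathcal R$, Lemma~\ref{lsi} and (\ref{haar}) give the bound
\[
16\log\E\Big[\exp\Big(\frac{CT^2}P\|\Lambda^{1/2}RR'^T\Lambda^{1/2}\|_F^2\Big)\ \Big|\ R,R'\in\mathcal R\Big].
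\]
Dropping the condition on $R'$ at most doubles the expectation. Given $R$, the exponent is a positive semidefinite quadratic form $\Xi$ in the independent signs of $R'$. It satisfies
\[
\tr\Xi\le\frac{CIT^2}P,\qquad \|\Xi\|\le\frac{CT^2\|\Lambda\|^2\|R\|^2}P\le CC_3^2c_2^2\le\frac14 .
\]
Comparison with Gaussian variables bounds its exponential moment by $\det(\Id-2\Xi)^{-1/2}\le e^{2\tr\Xi}$. Hence $\bar J_1\le C(1+IT^2/P)$, and (\ref{three}) gives $J\le C(N_-+1)$.

It remains to treat $I>P^3$. Put all indices in group 2 and fix $U_2=\Id$. The sites are then independent, so $J$ is $I$ times the information of one site. Applying (\ref{three}) and the bound for group 2 to a single site gives
\[
J\le\frac{CIT^2}P+C\sum_j\frac{e_j^2}{e_j+I+P}.
\]
Each index not counted in $N_-$ contributes at most $CP$. Together these indices contribute at most $CP^2\le CIT^2/P$, so $J\le CN_-$. \qed

\end{document}
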